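\documentclass[aps,prx,amsmath,amssymb,onecolumn,notitlepage]{revtex4-2}
\usepackage{bm}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\res}[1]{\medskip\noindent{\bf #1:}}

\begin{document}

\title{An exact criterion for the control of generic stochastic networks with shared control parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cells regulate biochemical networks through a few concentrations, each of which may enter many transition rates. Which state probabilities can such controls steer along prescribed trajectories? The graphical criteria of Ilker {\it et al.} answer this only in part: they treat edges as independently tunable, and leave a positivity requirement to be checked case by case. We find a necessary and sufficient criterion for strongly connected Markov networks whose rates are proportional to arbitrary products of powers of the control parameters. For generic state energies and barriers, an open set of target trajectories can be followed exactly, over some time interval, if and only if an augmented network graph has a spanning tree whose edges carry independent monomials in the unknown quantities. Without such a tree, no choice of rate constants helps. With one, the duration is arbitrary and the system can start and end in its stationary state, provided that state responds to the controls at first order. For independently tunable rates we also resolve positivity in two limits: slow driving is governed by an explicit polytope, and fast driving with two-way edges generically obeys a sharp power-law speed limit. In a chaperone model we obtain protocols for the native protein state, a target excluded by the earlier criterion.
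\end{abstract}

\maketitle

A living cell has far fewer regulatory molecules than it has reactions to regulate. One ligand may bind several conformations of a receptor, and one enzyme accelerates both directions of a reaction. When such a system is modeled as a discrete state Markov process, each control parameter moves a whole group of transition rates at once, while many other rates cannot be moved at all. How much of the probability distribution can be dictated under these restrictions, and can we tell from the wiring of the network?

Ilker {\it et al.}~\cite{ilker} approached this question by adapting counterdiabatic driving~\cite{demirplak,berry} to master equations. Their main results are two graphical rules. For {\it global} control, where all probabilities are prescribed, the controllable edges must span the network. For {\it local} control, where only some target states are prescribed, each target must be connected through controllable edges to a non-target state. We call this the {\it subgraph rule}. They point out two things that it does not settle: whether control survives when edges share a parameter, and whether the non-target probabilities stay non-negative. They also ask about speed limits for local control.

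Related work on Markov networks concerns the cost of constrained driving~\cite{vandermeer,sawchuk}, reachable end states~\cite{elamvazhuthi,bobadilla}, and the stationary states accessible by tuning one edge~\cite{harunari,bebon}. The problem of following whole trajectories is known in control theory as right invertibility~\cite{brockett,respondek}. For linear systems with independent coefficients, it is decided by counting disjoint paths from inputs to outputs~\cite{woude}. Mixed matrices extend this type of analysis to systems with exact stoichiometric coefficients~\cite{murota,kuhrs}. These theories treat the remaining Jacobian entries as independent, which fails for a flux that is a concentration times a probability. The closest technique to ours is that of Oki and Song~\cite{oki}, who model the Jacobian of a nonlinear differential-algebraic equation by a sum of symbolic rank-one terms. Their test is one-sided, since the true Jacobian can be singular when its model is not. To our knowledge, no exact criterion is known for master equations with shared parameters.

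The present work strengthens the control conditions of Ref.~\cite{ilker} in three ways. i) For any pattern of shared parameters entering the rates as powers, we determine when an open set of targets can be followed with positive probabilities and rates. The criterion is necessary for all rate constants and sufficient for generic energies and barriers. It goes beyond the subgraph rule even for independent edges, where that rule is the case in which an integer $d$, the {\it depth} of the problem, vanishes. ii) For independent rates and slow driving, we replace the implicit positivity requirement by a polytope: smooth paths in its interior can be followed exactly, and paths that leave it cannot. iii) For independent two-way edges and generic rates, we show that the amplitude attainable from rest in a short time $\tau$ scales as $\tau^d$ in the worst direction.

\paragraph*{Outline:} Sec.~\ref{thy} formulates the problem and states the main criterion. Sec.~\ref{indep} treats slow and fast driving, and Sec.~\ref{bio} applies the results to chaperone-assisted folding. Sec.~\ref{con} lists what remains open. The proofs are given in the appendices.

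\section{General theory of control with shared parameters}\label{thy}

\subsection{Setting up the control problem}

\subsubsection{Master equation and control parameters}

Consider a strongly connected network of $N$ states. Each edge joins two distinct states and carries either one transition or two opposite ones. If transition $\alpha$ leads from state $o(\alpha)$ to state $i$, we set $\bm a_\alpha=\bm e_i-\bm e_{o(\alpha)}$, where the $\bm e_i$ are the unit vectors of $\mathbb R^N$. There are $K$ positive control parameters $\lambda_\mu=e^{u_\mu}$, and the master equation is
\begin{equation}\label{me}
\partial_t\bm p=\Omega(\bm u)\bm p=\sum_\alpha \bm a_\alpha\phi_\alpha,\qquad
\phi_\alpha=k_\alpha\,p_{o(\alpha)}\prod_{\mu=1}^K\lambda_\mu^{b_{\alpha\mu}} .
\end{equation}
The exponents $b_{\alpha\mu}$ are arbitrary real numbers. This covers concentrations under mass action, and also forces or voltages that enter rates exponentially.

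We write the rate constants as
\begin{equation}\label{arr}
k_\alpha=\kappa_\alpha\,g_{[\alpha]}\,h_{o(\alpha)},
\end{equation}
where $[\alpha]$ is the edge that carries $\alpha$. The $\kappa_\alpha>0$ are arbitrary fixed numbers, while $-\ln g_{[\alpha]}$ and $\ln h_j$ are barrier heights and state energies in units of $k_BT$. A statement holds {\it generically} if it holds for all positive $(g,h)$ outside the zero set of a nonzero polynomial. Changing $(g,h)$ preserves every cycle affinity, so genericity is compatible with detailed balance or with any prescribed thermodynamic driving.

Let $\bm p^*$ be the stationary distribution at $\bm u=0$. The model is {\it responsive} if, for some $(g,h)$, the stationary distribution has a nonzero derivative with respect to $\bm u$ at $\bm u=0$. The origin of $\bm u$ is a matter of convention. If no choice of origin makes the model responsive, then $\bm p^*$ is stationary for every $\bm u$, and no protocol can move the system away from it.

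Divide the states into a target set $T$ of size $1\le N_T\le N-1$ and its complement $U$, and write $\bm p=(\bm\rho,\bm\pi)$ accordingly. Global control is the case $N_T=N-1$. A target $\bm\rho(t)$ is {\it achievable} on an interval if, for some bounded measurable $\bm u(t)$, Eq.~\eqref{me} has a positive normalized solution with these target components. As in Ref.~\cite{ilker}, $\bm\pi(0)$ may be chosen freely unless we say otherwise.

Positivity usually imposes inequalities on achievable targets, so one cannot expect all targets to be achievable. We ask instead whether they contain an open set in a space $C^n[0,\tau]$ of $n$ times continuously differentiable functions. Inside such a set, the $N_T$ target probabilities can be reshaped independently of one another.

\subsubsection{Representing the system via a labeled graph}

Once $\bm\rho(t)$ is prescribed, the unknowns are $\bm z=(\ln\bm\pi,\bm u)$. For $j\in U$ put $\bm a_j=\bm e_j$ and $\phi_j=\pi_j$. Then Eq.~\eqref{me} reads
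\begin{equation}\label{bal}
\sum_{i\in T}\bm e_i\,\partial_t\rho_i+\sum_{j\in U}\bm a_j\,\partial_t\phi_j-\sum_\alpha\bm a_\alpha\phi_\alpha=0 .
\end{equation}
A {\it term} $x$ is either a transition $\alpha$, with weight $w_x=0$, or a {\it storage term} $j\in U$, with weight $w_x=1$. Each $\phi_x$ is a known factor times a monomial $e^{\bm c_x\cdot\bm z}$ in $\bm\pi$ and $\bm\lambda$, which defines an exponent vector $\bm c_x$. For example, a transition with rate $k\lambda_1$ has the monomial $\lambda_1\pi_j$ if it leaves a non-target state $j$, and the monomial $\lambda_1$ if it leaves a target state.

Now add a vertex $0$ to the network. Draw one edge for each transition, and one edge from $0$ to $j$ for each storage term. The $\bm a_x$ are the columns of the reduced incidence matrix of this augmented graph. A family of them is therefore linearly independent exactly when its edges form a forest.

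Call a set of terms {\it admissible} if its vectors $\bm a_x$ are linearly independent and its vectors $\bm c_x$ are also linearly independent. A {\it control tree} is an admissible set of $N$ terms, that is, a spanning tree of the augmented graph that carries independent monomials. Suppose one exists, and let $\sigma_n$ be the largest number of storage terms in an admissible set of size $n$. The {\it depth} is
\begin{equation}\label{depth}
d=\sigma_{N-1}-\sigma_N,\qquad 0\le d\le N-N_T-1 .
\end{equation}
The bounds hold because each control tree contains at least one transition and at least one storage term. For rational exponents, weighted matroid intersection~\cite{edmonds,frank} decides whether a control tree exists, and finds $d$, in polynomial time.

\subsection{General graphical criterion}

\res{Theorem 1 (exact control condition)}
{\it Consider a strongly connected network with rates as in Eqs.~\eqref{me}--\eqref{arr}.

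(a) Suppose there is no control tree. Then for all rate constants and each $n\ge N$, almost every polynomial target of degree at most $n$ is achievable on no time interval. In particular, the achievable targets have empty interior in every $C^n[0,\tau]$, $n\ge0$.

(b) Suppose there is a control tree. Then, generically, for some $\tau>0$ a nonempty open subset of $C^{d+2}[0,\tau]$ consists of targets achievable by $C^1$ protocols.

(c) Suppose in addition that the model is responsive. Then, generically, the conclusion of (b) holds for every $\tau>0$. Given $\tau_0>0$, the open set can be chosen so that each of its targets is realized by a solution that extends to $[-\tau_0,\tau+\tau_0]$, with a bounded protocol, and equals $\bm p^*$ at both ends.}
\medskip

The criterion has an equivalent counting form (Appendix~\ref{comb}). Take any $q$ disjoint nonempty sets of states, and write the balance equation for the total probability of each. A control tree exists if and only if these $q$ equations always contain at least $q$ independent unknown monomials. Appendix~\ref{nec} proves part (a) by showing that a shortage of monomials constrains the target, however irregular the protocol.

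Appendix~\ref{suf} proves that this is generically the only obstruction. A control tree yields constant changes of equations and unknowns, after which Eq.~\eqref{bal} can be solved near any trajectory on which an explicit sum over trees does not vanish. For part (c) we construct arbitrarily long trajectories that avoid the zeros of this sum.

\subsection{Relation to earlier criteria}\label{rel}

Suppose that each controllable transition has its own parameter. A control tree that contains all the storage terms cannot contain a non-controllable transition, whose monomial is $1$ or some $\pi_j$. Such a tree thus exists exactly when controllable edges link each target to a non-target state. By Appendix~\ref{comb}, it also exists exactly when $d=0$. Hence {\it the subgraph rule of Ref.~\cite{ilker} is the case $d=0$ of Theorem 1}. For $N_T=N-1$ the depth must vanish, and we recover the global rule. When $d>0$, non-target probabilities act as further controls on the states that they feed.

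Shared parameters can instead remove control. Take four states with $T=\{1,2\}$. Let $3\to1$ and $3\to2$ have rates $k_1\lambda_1$ and $k_2\lambda_1$, let $1\to4$ and $2\to4$ have rates $k_3$ and $k_4$, and let $4\to3$ have rate $k_5\lambda_2$. The controllable edges span the network. There are also two disjoint paths from inputs to outputs, $\lambda_1\to1$ and $\lambda_2\to3\to2$, as the linear criterion of Ref.~\cite{woude} requires. Yet the equations for states 1 and 2 contain only one unknown monomial, $\lambda_1\pi_3$. Accordingly, every achievable target obeys $k_2(\partial_t\rho_1+k_3\rho_1)=k_1(\partial_t\rho_2+k_4\rho_2)$.

Finally, Theorem 1 cannot be obtained by inverting the linearization at a stationary state. In the reversible chain $1$--$2$--$3$, let a catalyst $\lambda_1$ multiply both rates $k_\pm$ of the first edge, and let $\lambda_2$ multiply the rate of $2\to3$. For $T=\{1,2\}$, the transitions $1\to2$, $2\to3$ and storage term 3 form a control tree. But a constant target is achievable only if $k_+\rho_1=k_-\rho_2$. The open sets supplied by the theorem therefore contain no constant target in this example.

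\section{Independent control parameters: slow and fast targets}\label{indep}

We now assume that each controllable rate is proportional to its own parameter and that all other rates are fixed. The controllable fluxes can then serve as inputs:
\begin{equation}\label{lin}
\partial_t\bm p=A\bm p+B\bm\phi .
\end{equation}
Here $A$ is the transition matrix of the fixed rates, and the columns of $B$ are the $\bm a_\alpha$ of the controllable transitions.

\subsection{Slow driving with large amplitude}

Define the polytope
\begin{equation}\label{poly}
\cP=\Big\{\bm\rho:\ A\bm p+B\bm\phi=0,\ \textstyle\sum_ip_i=1\ \text{ for some }\bm p=(\bm\rho,\bm\pi)\ge0,\ \bm\phi\ge0\Big\}\subset\mathbb R^{N_T}.
\end{equation}
For a single controllable edge, the range of stationary probabilities was computed in Ref.~\cite{bebon}. The next result shows that paths inside $\cP$ can be followed with no error at nonzero speed.

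\res{Theorem 2 (sustained control condition)}
{\it Assume independent control parameters.

(a) For all rate constants, if $\bm R(\theta)$, $0\le\theta\le1$, is a smooth path in the interior of $\cP$, then $\bm R(t/\tau)$ is achievable on $[0,\tau]$ for all sufficiently large $\tau$. If $\bm R$ is continuous and not contained in $\cP$, then $\bm R(t/\tau)$ is not achievable once $\tau$ is sufficiently large.

(b) If $\cP$ has nonempty interior, then the network can be spanned, ignoring directions, by the controllable edges together with at most one transition out of each non-target state, with some non-target state contributing none. Generically the converse also holds.}
\medskip

The proof is in Appendix~\ref{slow}. The condition in (b) is logically independent of the subgraph rule. For the reversible chain $1$--$2$--$3$--$4$ with controllable outer edges and $T=\{2,3\}$, the subgraph rule holds but $\cP$ lies in a line. The opposite situation occurs in Sec.~\ref{bio}.

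\subsection{Speed limit for local control}

\res{Theorem 3 (speed limit)}
{\it Assume independent control parameters, with both directions of each controllable edge tunable, and suppose a control tree exists. Let $\bm p(0)=\bm p^*$ and $\delta\bm\rho=\bm\rho-\bm\rho^*$. Generically there are constants $\gamma_1,\gamma_2,\tau_1>0$ and a nonzero vector $\bm v$ such that, for $\tau\le\tau_1$:

(a) Every smooth deviation $\delta\bm\rho$ that vanishes for $t\le0$ and has $\|\delta\bm\rho\|_{C^d[0,\tau]}\le\gamma_1$ is achievable on $[0,\tau]$.

(b) Every achievable deviation that stays parallel to $\bm v$ satisfies $|\delta\bm\rho(t)|\le\gamma_2\tau^d$ on $[0,\tau]$.}
\medskip

The proof is in Appendix~\ref{fast}. By (a), any smooth profile starting from rest can be compressed into a time $\tau$ with an amplitude of order $\tau^d$. By (b) this order is optimal, however large the controllable rates. In this setting the subgraph rule is thus exactly the condition for all such profiles to be achievable with a fixed small amplitude at unlimited speed.

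\section{Driving in a chaperone network}\label{bio}

The chaperone model of Ref.~\cite{ilker} has a misfolded state 1, a chaperone-bound state 2, an intermediate state 3 and a native state 4. The forward and backward rates are $(k_cC,k_{-c})$ for $1\to2$, $(k_a,k_{-a}C)$ for $2\to3$, $(k_m,k_{-m})$ for $3\to1$, $(k_n,k_{-n})$ for $3\to4$, and $(k_u,k_{-u})$ for $4\to1$. The chaperone concentration $C$ is shared by two edges, and $k_a$ can be varied through ATP. No controllable edge touches the native state, so the subgraph rule excludes it as a target.

\subsection{Targeting the native state}

Let $T=\{4\}$, with $C$ the only parameter. The storage terms 2 and 3 and the transitions $1\to2$ and $1\to4$ form a spanning tree with monomials $\pi_2$, $\pi_3$, $C\pi_1$ and $\pi_1$. This is a control tree. No control tree contains all three storage terms, because the transitions touching state 4 have monomials $\pi_1$, $\pi_3$ or $1$. Hence $d=3-2=1$.

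To apply Theorem 2 we neglect $k_{-a}$ and use the rates of Ref.~\cite{ilker}, in min$^{-1}$: $k_a=4$, $k_m=0.37$, $k_{-m}=0.0184$, $k_n=0.366$, $k_{-n}=0.0585$, $k_u=0.025$, $k_{-u}=0.00778$. The pairs $(\bm p,\bm\phi)$ in Eq.~\eqref{poly} form a segment, whose ends have zero binding flux and $p_1=0$ respectively. This gives $\cP\approx[0.23,0.80]$. Chaperone concentration alone can thus carry the native probability exactly along any smooth path in the interior of $\cP$, at sufficiently low speed and from a suitable $\bm\pi(0)$.

\subsection{Targeting the native and misfolded states together}

Now let $T=\{1,4\}$, with both $C$ and $k_a$ variable and $k_{-a}$ retained. Storage term 2 and the transitions $1\to2$, $2\to3$, $3\to4$ form a control tree, with monomials $\pi_2$, $C$, $k_a\pi_2$ and $\pi_3$. The master equation can be solved in closed form for all rate constants:
\begin{equation}
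\begin{split}
\pi_3&=[\partial_t\rho_4+(k_u+k_{-n})\rho_4-k_{-u}\rho_1]/k_n,\qquad \pi_2=1-\rho_1-\rho_4-\pi_3,\\
C&=[k_{-c}\pi_2+k_m\pi_3+k_u\rho_4-(k_{-m}+k_{-u})\rho_1-\partial_t\rho_1]/(k_c\rho_1),\\
k_a&=[\partial_t\pi_3+(k_m+k_n+k_{-a}C)\pi_3-k_{-m}\rho_1-k_{-n}\rho_4]/\pi_2 .
\end{split}
\end{equation}
All four quantities are positive at any stationary state, and hence for all targets close to it in $C^2$.

\section{Concluding remarks}\label{con}

For generic energies and barriers, a single spanning tree condition decides whether an open set of targets can be followed. It covers local and global control, with shared or independent parameters.

Several questions remain. We have not classified the exceptional rate constants for which a control tree is insufficient. For shared parameters, Theorem 1 does not estimate the size of the open set, and an analogue of the polytope $\cP$ would be valuable. For independent parameters, we have not characterized all achievable targets at intermediate speeds. Finally, Theorem 3 is a kinetic bound that holds at unlimited dissipation, and it would be interesting to know how a finite energy budget tightens it.

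\appendix

\section{Combinatorial preliminaries}\label{comb}

Admissible sets are the common independent sets of two matroids, defined by the $\bm a_x$ and the $\bm c_x$. We use three standard theorems on a pair of matroids with rank functions $r_1,r_2$ on the same finite set~\cite{edmonds,frank,schrijver}.

{\bf i)} The largest size of a common independent set is $\min_F[r_1(F)+r_2(F^c)]$.

{\bf ii)} The convex hull of the indicator vectors of common independent sets consists of the $\bm y\ge0$ with $\sum_{x\in F}y_x\le\min\{r_1(F),r_2(F)\}$ for all $F$.

{\bf iii)} If $\cB$ is a common independent set of maximum weight for integer weights $W$, then $W=W'+W''$ for integer weights such that $\cB$ maximizes $W'$ over the independent sets of the first matroid, and $W''$ over those of the second.

\paragraph*{Counting form.} Given $q$ disjoint nonempty sets of states, a spanning tree of the augmented graph has at least $q$ edges that cross their boundaries. For a control tree these carry independent monomials. Conversely, if there is no control tree, (i) gives a set $F$ with $r_2(F^c)<q\equiv N-r_1(F)$. The graph with edge set $F$ has $q$ components besides that of vertex $0$. The terms crossing their boundaries lie in $F^c$, so their exponent vectors span fewer than $q$ dimensions.

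\paragraph*{Concavity.} The average of the indicator vectors of optimal sets of sizes $n-1$ and $n+1$ satisfies the inequalities in (ii) for both matroids truncated to rank $n$. Its entries sum to $n$, so it is a convex combination of admissible sets of size $n$. Thus $\sigma_n$ is concave in $n$, and
\begin{equation}\label{conc}
\sigma_n-\sigma_{n-1}\ge-d,\qquad 1\le n\le N .
\end{equation}
The set of all storage terms is admissible, so $\sigma_{|U|}=|U|$. It follows that $d=0$ if and only if $\sigma_N=|U|$.

\paragraph*{Forest monomials.} If a set of transitions forms a forest, then the product of their $k_\alpha$, viewed as a monomial in $(g,h)$, determines the set. Indeed, the powers of $g$ give the edges, and the powers of $h$ give the out-degree of each state. The out-degree of a leaf fixes the direction of its edge, which we can remove before continuing inductively.

\section{Derivation of the necessary condition}\label{nec}

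We prove Theorem 1(a).

\subsection{Reduction to smooth protocols}

We first show that a polynomial target achievable on some interval is also produced, on some open interval, by a positive analytic solution of Eq.~\eqref{me} with analytic $\bm u$.

Consider the curve $\Gamma(t)=(t,\bm p(t),\bm u(t))$ in $\mathbb R\times(0,\infty)^N\times\mathbb R^K$. Among the connected analytic submanifolds that $\Gamma$ visits for a set of times of positive measure, choose one, $\cM$, of least dimension. The zero set of a nonzero analytic function $f$ on a connected manifold is covered by countably many analytic hypersurfaces: in each chart, take the sets where some derivative of $f$, of order zero or higher, vanishes while its gradient does not. By minimality, $\Gamma$ spends zero time in such a zero set within $\cM$. So an analytic function on $\cM$ that vanishes at $\Gamma(t)$ for a set of times of positive measure vanishes identically.

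For the same reason, $\Gamma$ spends zero time where the projection of $\cM$ to $(t,\bm p)$ has less than its maximal rank. By the constant rank theorem we may shrink $\cM$, keeping positive visiting time, so that this projection is a submersion onto a submanifold $\cM'$. We may take $\cM'$ to be the zero set of an analytic submersion $\Psi(t,\bm p)$ defined on an open set.

Almost every visiting time is a limit of other visiting times and satisfies Eq.~\eqref{me}. At such a time the derivative of $\Psi(t,\bm p(t))$ is zero. The analytic functions
\[
\partial_t\Psi+(\partial_{\bm p}\Psi)\,\Omega(\bm u)\bm p\qquad\text{and}\qquad p_i-\rho_i(t),\quad i\in T,
\]
therefore vanish on all of $\cM$. Take a local analytic section $\bm u(t,\bm p)$ of the projection. The vector field $(1,\Omega(\bm u(t,\bm p))\bm p)$ is tangent to $\cM'$, and any of its integral curves is the required solution.

\subsection{Counting derivatives}

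Take $q$ sets of states that violate the counting condition, and let $Y$ be the $q\times N$ matrix whose rows are their indicator vectors. Multiplying Eq.~\eqref{bal} by $Y$ gives equations
\[
\bm E\equiv Y[\partial_t\bm p-\Omega(\bm u)\bm p]=0
\]
that depend on $\bm z$ only through $q'\le q-1$ independent linear forms $\bm\zeta$.

By the $N$-jet of a function we mean its value and first $N$ derivatives at one time. Regard $\bm E,\partial_t\bm E,\ldots,\partial_t^{N-1}\bm E$ as $qN$ functions of the $N$-jet of $(\bm p,\bm u)$. Their Jacobian with respect to $\partial_t\bm p,\ldots,\partial_t^N\bm p$ is block triangular with diagonal blocks $Y$, so it has rank $qN$. These functions factor through the surjective map to $N$-jets of $(\bm\rho,\bm\zeta)$ with $\bm\rho>0$, and so they have rank $qN$ in those variables too. Their common zero set is empty or a manifold of dimension
\[
(N+1)(N_T+q')-qN\le(N+1)N_T+q'-N<(N+1)N_T .
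\]
Its projection $\mathcal N$ to the space of $N$-jets of $\bm\rho$ therefore has measure zero.

For each $t$, the $N$-jet at $t$ is a surjective linear function of a polynomial target of degree at most $n$, where $n\ge N$. By Fubini's theorem, almost every such polynomial has its jet outside $\mathcal N$ for almost all $t\in\mathbb R$. But the previous subsection shows that an achievable polynomial has its jet in $\mathcal N$ throughout some interval. This proves the first claim of Theorem 1(a). The second follows because polynomials are dense in each $C^n[0,\tau]$.

\section{Derivation of the sufficient condition}\label{suf}

We prove Theorem 1(b) and (c). Weight splitting is known to describe degrees of determinants built from symbolic rank-one terms~\cite{furue}. Here we use it to choose function spaces for the nonlinear equation.

\subsection{Choice of equations and unknowns}

Let $\cB$ be a control tree with $\sigma_N$ storage terms. By Eq.~\eqref{conc}, it has maximum weight among all admissible sets for $W_x=w_x+d$. Split $W=W'+W''$ as in (iii). Both parts are non-negative on $\cB$, since otherwise deleting a term would increase a weight. For $i\in\cB$ define
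\begin{equation}\label{mn}
m_i=d+1-W'_i,\qquad n_i=W''_i+1=m_i+w_i .
\end{equation}
Then $0\le m_i\le d+1$ and $n_i\ge1$.

Expand $\bm a_x=\sum_{i\in\cB}S_{ix}\bm a_i$. Choose vectors $\bm v_l$ with $\bm c_i\cdot\bm v_l=\delta_{il}$ for $i,l\in\cB$, and put $V_{xl}=\bm c_x\cdot\bm v_l$. If $S_{ix}\ne0$, replacing $i$ by $x$ in $\cB$ keeps the $\bm a$ vectors independent, so $W'_x\le W'_i$. If $V_{xl}\ne0$, replacing $l$ by $x$ keeps the $\bm c$ vectors independent, so $W''_x\le W''_l$. Adding these inequalities gives
\begin{equation}\label{key}
S_{ix}V_{xl}\ne0\quad\Longrightarrow\quad n_l\ge m_i+w_x .
\end{equation}

\subsection{A sum over control trees}

Define a matrix indexed by $i,l\in\cB$:
\[
L_{il}(s)=s\sum_{j\in U}S_{ij}\phi_jV_{jl}-\sum_\alpha S_{i\alpha}\phi_\alpha V_{\alpha l}.
\]
By the Cauchy--Binet formula, the coefficient of $s^{\sigma_N}$ in $\det L(s)$ is
\begin{equation}\label{D}
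D(\bm p,\bm u)=(-1)^{N-\sigma_N}\sum_{\cS}\det S_{\cS}\,\det V_{\cS}\prod_{x\in\cS}\phi_x .
\end{equation}
The sum runs over control trees with $\sigma_N$ storage terms, and $S_\cS$, $V_\cS$ are the corresponding square submatrices. Both determinants equal one for $\cS=\cB$.

At $\bm u=0$, different trees give different monomials in $(g,h,\bm p)$. The powers of $(g,h)$ determine the transitions, by Appendix~\ref{comb}, and the remaining powers of $\bm p$ then determine the storage terms. Hence $D(\bm p,0)$ is a nonzero polynomial in $(g,h,\bm p)$, homogeneous in $\bm p$. Generically, therefore, it does not vanish identically on the probability simplex.

\subsection{Tracking near a regular trajectory}

\res{Lemma 1} {\it Let $(\bar{\bm p},\bar{\bm u})$ be a smooth, positive, normalized solution on $[0,\tau]$ along which $D\ne0$. Every $\bm\rho$ close enough to $\bar{\bm\rho}$ in $C^{d+2}$ is achieved by a pair $(\bm p,\bm u)$ of class $C^1$, which tends to $(\bar{\bm p},\bar{\bm u})$ as $\bm\rho\to\bar{\bm\rho}$.}
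\medskip

{\it Proof.} Put $\bm z=\bar{\bm z}+\sum_{l\in\cB}\zeta_l\bm v_l$ with $\zeta_l\in C^{n_l}[0,\tau]$. Let $\Phi_i$ be the components of the left side of Eq.~\eqref{bal} in the basis $\{\bm a_i:i\in\cB\}$. The quantity $\phi_x$ involves $\zeta_l$ only if $V_{xl}\ne0$, and enters $\Phi_i$ only if $S_{ix}\ne0$. So Eq.~\eqref{key} and $\bm\rho\in C^{d+2}$ give $\Phi_i\in C^{m_i}$.

We must also impose normalization. The components of $\bm a_x$ sum to $w_x$, so
\[
\sum_{i\in\cB}w_iS_{ix}=w_x,\qquad \sum_{i\in\cB}w_i\Phi_i=\partial_t\sum_{j=1}^Np_j .
\]
Let $i_0$ be a storage term of $\cB$ with least $m_i$. For each storage term $j$, the first identity gives a storage term $i\in\cB$ with $S_{ij}\ne0$. By Eq.~\eqref{key}, $\pi_j$ then involves only unknowns with $n_l\ge m_{i_0}+1$. We now replace $\Phi_{i_0}$ by $\sum_jp_j-1$ and increase $m_{i_0}$ by one. The zeros of the resulting map
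\[
\Phi:\ \prod_lC^{n_l}\times (C^{d+2})^{N_T}\longrightarrow\prod_iC^{m_i}
\]
are normalized solutions of the master equation. The map is smooth, being built from derivatives, products and exponentials, and $\Phi(0,\bar{\bm\rho})=0$.

Its derivative $\mathcal L$ with respect to $\bm\zeta$ at this point is a matrix of differential operators with smooth coefficients. Entry $(i,l)$ has order at most $n_l-m_i$, and vanishes if $n_l<m_i$. Let $J_{il}(t)$ be the coefficient of $\partial_t^{n_l-m_i}$ in this entry. It equals the coefficient of $s^{n_l-m_i}$ in the matrix obtained from $L(s)$ by replacing row $i_0$ with $s^{-1}$ times the sum of the storage rows. That matrix obeys the same degree bounds and has determinant $s^{-1}\det L(s)$. Since now $\sum_i(n_i-m_i)=\sigma_N-1$, we obtain $\det J=D\ne0$.

We solve $\mathcal L\bm\zeta=\bm f$ by the staged scheme of Pryce~\cite{pryce}. For $0\le r\le m_i$, differentiating equation $i$ a total of $m_i-r$ times gives
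\begin{equation}\label{stage}
\sum_lJ_{il}\,\zeta_l^{(n_l-r)}+\cdots=f_i^{(m_i-r)},
\end{equation}
where the dots contain only derivatives of each $\zeta_l$ of order below $n_l-r$. The rows of $J$ with $m_i\ge r$ are independent, and are supported on the columns with $n_l\ge r$. So for $r=\max_ln_l,\ldots,1$ in turn, we can choose the numbers $\zeta_l^{(n_l-r)}(0)$, linearly in $\bm f$, to satisfy Eq.~\eqref{stage} at $t=0$.

For $r=0$, Eq.~\eqref{stage} is a linear differential system that can be solved for its highest derivatives throughout $[0,\tau]$. Take its solution with the initial values just chosen. Then $(\mathcal L\bm\zeta-\bm f)_i$ has vanishing $m_i$th derivative, and all its lower derivatives vanish at $t=0$, so it is zero. This defines a bounded right inverse $\mathcal R$ of $\mathcal L$. The implicit function theorem applied to $(\bm f,\bm\rho)\mapsto\Phi(\mathcal R\bm f,\bm\rho)$ gives the required solutions. Both $\bm\pi$ and $\bm\lambda$ are exponentials, and hence positive. $\square$

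\medskip
Theorem 1(b) follows by starting at a positive distribution with $D(\bm p,0)\ne0$ and holding $\bm u=0$ for a short time.

\subsection{Regular trajectories of arbitrary duration}

The function $D$ may vanish at every stationary state, as in the catalyst example of Sec.~\ref{rel}. We therefore linearize around a nonstationary trajectory, in the spirit of Coron's return method~\cite{coron}. Let $H\subset\mathbb R^N$ be the space of vectors with zero sum, and write $\Omega=\Omega(0)$. Near $(\bm p^*,0)$ the linearized dynamics on $H$ is
\begin{equation}\label{linz}
\partial_t\bm x=\Omega\bm x+G\bm y,\qquad G_{i\mu}=\sum_\alpha(\bm a_\alpha)_i\,\phi^*_\alpha\,b_{\alpha\mu},
\end{equation}
where $\phi_\alpha^*$ are the stationary fluxes.

\res{Lemma 2} {\it For a responsive model, generically, the columns of $G,\Omega G,\ldots,\Omega^{N-2}G$ span $H$.}
\medskip

{\it Proof.} Write $\Omega=Q\,\mathrm{diag}(h)$, with $Q$ independent of $h$. By the matrix-tree theorem~\cite{schnakenberg}, the principal $(N-1)$-minors $\omega_j$ of $-Q$ are positive, and $p_j^*\propto\omega_j/h_j$. So up to a positive scalar, $G$ is a polynomial in $g$ that does not depend on $h$. The stationary response obeys $\Omega\,\partial_{\bm u}\bm p^*=-G$, and $\Omega$ is invertible on $H$, so responsiveness means that this polynomial is nonzero. Fix a positive $g$ for which it has a nonzero column $\bm x_0\in H$.

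The polynomial $F(\bm\eta)=\det[\mathrm{diag}(\bm\eta)-Q]$ is irreducible; compare Ref.~\cite{hartfiel}. Indeed, it has degree one in each variable, so in a factorization $F=F_1F_2$ the factors involve disjoint variables. We have $F(0)=0$, and the linear part of $F$ is $\sum_j\omega_j\eta_j$. If $F_1(0)=0$, this linear part is a multiple of that of $F_1$. Then $F_1$ involves every variable, and $F_2$ is constant.

The substitution $\bm\eta\mapsto s\bm\eta$ is an automorphism of $\mathbb R[s,s^{-1},\bm\eta]$, so $F(s\bm\eta)$ is irreducible in that ring. The polynomial $F(s\bm\eta)/s$ is not divisible by $s$, and so is irreducible in $\mathbb R[s,\bm\eta]$. By Gauss's lemma it is irreducible over the field $\mathbb R(\bm\eta)$. For $\eta_j=1/h_j$ it is proportional to the characteristic polynomial of $\Omega$ on $H$. Over this field, $\Omega$ thus has no proper nonzero invariant subspace in $H$, and $\bm x_0,\ldots,\Omega^{N-2}\bm x_0$ are independent. Their determinant is therefore a nonzero polynomial in $(g,h)$. $\square$

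\medskip
Now fix $(g,h)$ for which Lemma 2 holds and $D(\bm p,0)$ is not identically zero on the simplex. Let $D_0$ be the lowest nonzero homogeneous part, of degree $\ell\ge0$, of the Taylor series of $D(\bm p^*+\bm x,\bm y)$ on $H\times\mathbb R^K$. For $\nu>0$ and $\bm y_0\in\mathbb R^K$, Eq.~\eqref{linz} has the solution
\begin{equation}\label{exps}
(\bm x,\bm y)=e^{\nu t}\big((\nu-\Omega)^{-1}G\bm y_0,\ \bm y_0\big).
\end{equation}
The initial values of these solutions span $H\times\mathbb R^K$. To see this, suppose $(\bm x_1,\bm y_1)\in H\times\mathbb R^K$ is orthogonal to all of them. Expanding in $1/\nu$ gives $\bm y_1=0$ and $\bm x_1^T\Omega^nG=0$ for all $n\ge0$, so $\bm x_1=0$ by Lemma 2.

Some finite sum of the solutions in Eq.~\eqref{exps} therefore has $D_0\ne0$ at $t=0$. Along it, $D_0$ is a nonzero finite combination of real exponentials, and so has finitely many real zeros. Given $\tau$, shift time so that none lies in $[0,\tau]$. Now solve Eq.~\eqref{me} with $\bm u=\epsilon\bm y(t)$ and $\bm p(0)=\bm p^*+\epsilon\bm x(0)$. Uniformly on $[0,\tau]$,
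\[
\bm p=\bm p^*+\epsilon\bm x+O(\epsilon^2),\qquad D=\epsilon^\ell D_0(\bm x,\bm y)+O(\epsilon^{\ell+1}).
\]
For small $\epsilon>0$, Lemma 1 applies on all of $[0,\tau]$. It gives an open set of targets whose solutions can be kept as close to $\bm p^*$ as we wish.

Finally we use the linear test for local controllability (Theorem 3.8 of Ref.~\cite{coron}): if a smooth system has a controllable linearization at an equilibrium, then for each $\tau_0>0$, any two states close enough to that equilibrium can be joined in time $\tau_0$ by a bounded control. Lemma 2 verifies the hypothesis. We can thus join $\bm p^*$ to $\bm p(0)$ and $\bm p(\tau)$ to $\bm p^*$, which completes the proof of Theorem 1(c).

\section{Details of the slow driving calculation}\label{slow}

We prove Theorem 2. Let $Z$ be the polyhedron of pairs $(\bm p,\bm\phi)$ in Eq.~\eqref{poly}. It contains the strictly positive stationary point, so its relative interior consists of its strictly positive points. These project onto the relative interior of $\cP$.

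Let a hat denote deletion of the $N$th component. The map $(\bm p,\bm\phi)\mapsto(\widehat{A\bm p}+\widehat{B\bm\phi},\sum_ip_i)$ is onto $\mathbb R^N$, because $\Omega$ is invertible on $H$. Let $M_0$ be its restriction to the subspace $\bm\rho=0$. Then $\cP$ has nonempty interior if and only if $M_0$ has rank $N$, since both statements say that this subspace and the kernel of the map together span the whole space.

\paragraph*{The graphical condition.} The column of $M_0$ for $j\in U$ is $(0,1)+\sum_\alpha k_\alpha(\widehat{\bm a}_\alpha,0)$, summed over fixed transitions out of $j$. The column for a controllable transition is $(\widehat{\bm a}_\alpha,0)$. Expand an $N\times N$ minor by linearity in its columns. A contribution is nonzero exactly when one column supplies $(0,1)$ and the others supply a spanning tree of the network. Such a choice exists for some minor exactly under the condition in (b). Within one minor, distinct choices have distinct forest monomials, so generically they do not cancel. This proves (b).

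\paragraph*{Paths inside $\cP$.} Each interior point of $\cP$ has a neighborhood with a strictly positive affine lift to $Z$. A partition of unity then gives a smooth positive lift $(\bm p_0(\theta),\bm\phi_0(\theta))$ of $\bm R(\theta)$. Put $\epsilon=1/\tau$ and $\theta=\epsilon t$. We seek a correction $\bm\xi=(\delta\bm\pi,\delta\bm\phi)$ supported on $N$ independent columns of $M_0$. Normalization and the first $N-1$ rows of Eq.~\eqref{lin}, which together imply the last row, take the form
\[
\bm\xi-\epsilon\Lambda\,\partial_\theta\bm\xi=\epsilon\bm f(\theta).
\]
Here $\Lambda$ is a constant $N\times N$ matrix and $\bm f$ is smooth, both independent of $\epsilon$. Setting $\bm\xi=\epsilon\sum_{n<N}(\epsilon\Lambda\partial_\theta)^n\bm f+\bm\chi$ leaves
\[
\bm\chi-\epsilon\Lambda\,\partial_\theta\bm\chi=\epsilon^{N+1}\Lambda^N\partial_\theta^N\bm f .
\]
We solve this in the range of $\Lambda^N$, where $\Lambda$ is invertible and the equation reads $\partial_\theta\bm\chi=(\epsilon\Lambda)^{-1}\bm\chi+O(\epsilon^N)$. As in stable inversion~\cite{devasia}, we integrate backward from $\theta=1$ on generalized eigenspaces whose eigenvalue has positive real part, and forward from $\theta=0$ on the others, with zero starting values. The propagators are $O(\epsilon^{1-N})$, even for imaginary eigenvalues. Thus $\bm\chi$ and $\bm\xi$ are $O(\epsilon)$, and all probabilities and fluxes are positive for large $\tau$. The protocol is $\lambda_\alpha=\phi_\alpha/(k_\alpha p_{o(\alpha)})$.

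\paragraph*{Paths leaving $\cP$.} Since $\cP$ is closed, the average of $\bm R$ over some interval $[\theta_1,\theta_2]$ lies outside it. Suppose the target is achievable for a sequence $\tau\to\infty$. Averaging Eq.~\eqref{lin} over $[\tau\theta_1,\tau\theta_2]$ gives $A\langle\bm p\rangle+B\langle\bm\phi\rangle=O(1/\tau)$. The cone $\{B\bm\phi:\bm\phi\ge0\}$ is closed, so any limit point of $\langle\bm p\rangle$ has its target components in $\cP$. This is a contradiction.

\section{Details of the fast driving calculation}\label{fast}

We prove Theorem 3. The argument uses the standard link between degrees of minors and high-frequency response~\cite{murota}. Let subscripts $T$ and $U$ select columns, and let $\delta$ denote deviations from the stationary solution. With $s=\partial_t$, Eq.~\eqref{lin} becomes
\begin{equation}\label{pencil}
M(s)\begin{pmatrix}\delta\bm\pi\\ \delta\bm\phi\end{pmatrix}=-(s-A)_T\,\delta\bm\rho,\qquad M(s)=\big[(s-A)_U,\ -B\big].
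\end{equation}
An invertible linear change of $\bm z$ turns the $\bm c_\alpha$ of the controllable transitions into the unit vectors of their parameters, and leaves the other $\bm c_x$ unchanged. Then $M(s)$ is the sum of the matrices $\bm a_x\bm c_x^T$, with coefficient $s$ for storage terms, $-k_\alpha$ for fixed transitions, and $-1$ for controllable ones.

By Cauchy--Binet, each $n\times n$ minor is a sum over admissible sets of size $n$, and each admissible set contributes to some minor. Within one minor, the forest monomial determines the fixed transitions, and the chosen columns then determine the other terms. Generically there is no cancellation, so the largest degree of an $n\times n$ minor is $\sigma_n$.

\paragraph*{Achievability.} Rational functions of $s$ act on smooth functions that vanish for $t\le0$. One that is $O(s^d)$ at infinity acts as a differential operator of order at most $d$, plus convolution with a continuous kernel. Choose $N$ columns of $M$ whose determinant has degree $\sigma_N$, and solve Eq.~\eqref{pencil} with the other unknowns set to zero. By Cramer's rule the inverse matrix is $O(s^d)$. Hence $\delta\bm\phi=O(s^{d+1})\delta\bm\rho$, and
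\[
\delta\bm p=(s-A)^{-1}B\,\delta\bm\phi=O(s^d)\,\delta\bm\rho .
\]
For $\tau\le1$ this bounds $\max|\delta\bm p|$ by a constant times $\|\delta\bm\rho\|_{C^d}$, so $\bm p>0$ if $\gamma_1$ is small. Adding one large constant to both fluxes on each controllable edge makes them positive without changing $B\bm\phi$.

\paragraph*{Optimality.} Choose $N-1$ columns of $M$ that contain a minor of degree $\sigma_{N-1}$. Let $\bm y$ be the row vector of their signed maximal minors, divided by $s^{\sigma_{N-1}}$. It is a polynomial in $I=1/s$ with $\bm y(0)\ne0$. Each entry of $\bm yM$ is zero or, up to sign, an $N\times N$ minor divided by $s^{\sigma_{N-1}}$. Therefore $\bm yB$ is divisible by $I^d$, and $\bm y(1-IA)_U$ is divisible by $I^{d+1}$. In particular $\bm y_U(0)=0$, so $\bm v\equiv\bm y_T(0)\ne0$.

Now read $I$ as integration from $0$ to $t$, an operator of norm $\tau$ on bounded functions on $[0,\tau]$. Any solution starting at $\bm p^*$ satisfies $(1-IA)\delta\bm p=B\bm\psi$ for some $\bm\psi(t)$. Because $|\delta p_i|\le1$, the left side is bounded independently of the protocol for $\tau\le1$. Using a fixed right inverse of $B$ on its range, we may take $\bm\psi$ uniformly bounded too. Applying $\bm y(I)$ gives
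\[
|\bm v\cdot\delta\bm\rho(t)|\le\gamma\,\big(\tau^d+\tau\max_{[0,\tau]}|\delta\bm\rho|\big),
\]
with $\gamma$ independent of $\tau$ and of the protocol. If $\delta\bm\rho$ is parallel to $\bm v$, the last term can be absorbed into the maximum of the left side for small $\tau$. This proves Theorem 3(b).

\begin{thebibliography}{99}
\bibitem{ilker} E. Ilker, \"O. G\"ung\"or, B. Kuznets-Speck, J. Chiel, S. Deffner, and M. Hinczewski, Shortcuts in stochastic systems and control of biophysical processes, Phys. Rev. X {\bf 12}, 021048 (2022); arXiv:2106.07130.
\bibitem{demirplak} M. Demirplak and S. A. Rice, Adiabatic population transfer with control fields, J. Phys. Chem. A {\bf 107}, 9937 (2003).
\bibitem{berry} M. V. Berry, Transitionless quantum driving, J. Phys. A {\bf 42}, 365303 (2009).
\bibitem{vandermeer} J. van der Meer and A. Dechant, Near-optimality of conservative driving in discrete systems, arXiv:2602.18321.
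\bibitem{sawchuk} J. R. Sawchuk and D. A. Sivak, Extrinsic thermodynamic geometry, symmetry, and the cost of constraint, arXiv:2611.33443.
\bibitem{elamvazhuthi} K. Elamvazhuthi, V. Deshmukh, M. Kawski, and S. Berman, Mean-field controllability and decentralized stabilization of Markov chains, Part I, arXiv:1703.08243.
\bibitem{bobadilla} A. Fern\'andez de Bobadilla, M. Hontarenko, G. M\"uller-Rigat, and K. \.Zyczkowski, Reachable sets under Kolmogorov dynamics in the probability simplex, arXiv:2609.38382.
\bibitem{harunari} P. E. Harunari, S. Dal Cengio, V. Lecomte, and M. Polettini, Mutual linearity of nonequilibrium network currents, Phys. Rev. Lett. {\bf 133}, 047401 (2024).
\bibitem{bebon} R. Bebon and T. Speck, Mutual linearity is a generic property of steady-state Markov networks, arXiv:2602.20321.
\bibitem{brockett} R. W. Brockett and M. D. Mesarovi\'c, The reproducibility of multivariable systems, J. Math. Anal. Appl. {\bf 11}, 548 (1965).
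\bibitem{respondek} W. Respondek and H. Nijmeijer, On local right-invertibility of nonlinear control systems, Control Theory Adv. Tech. {\bf 4}, 325 (1988).
\bibitem{woude} J. W. van der Woude, A graph-theoretic characterization for the rank of the transfer matrix of a structured system, Math. Control Signals Systems {\bf 4}, 33 (1991).
\bibitem{murota} K. Murota, {\it Matrices and Matroids for Systems Analysis} (Springer, 2000).
\bibitem{kuhrs} A. Kuhrs, M. L. Telek, and N. Vassena, Layered mixed matrices and reaction networks, arXiv:2609.05100.
\bibitem{oki} T. Oki and Y. Song, Structural preprocessing method for nonlinear differential-algebraic equations using linear symbolic matrices, arXiv:2403.10260.
\bibitem{edmonds} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in {\it Combinatorial Structures and Their Applications} (Gordon and Breach, 1970), p.~69.
\bibitem{frank} A. Frank, A weighted matroid intersection algorithm, J. Algorithms {\bf 2}, 328 (1981).
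\bibitem{schrijver} A. Schrijver, {\it Combinatorial Optimization} (Springer, 2003), Chap.~41.
\bibitem{furue} H. Furue and H. Hirai, On a weighted linear matroid intersection algorithm by deg-det computation, Japan J. Indust. Appl. Math. {\bf 37}, 677 (2020).
\bibitem{pryce} J. D. Pryce, A simple structural analysis method for DAEs, BIT {\bf 41}, 364 (2001).
\bibitem{coron} J.-M. Coron, {\it Control and Nonlinearity} (American Mathematical Society, 2007).
\bibitem{schnakenberg} J. Schnakenberg, Network theory of microscopic and macroscopic behavior of master equation systems, Rev. Mod. Phys. {\bf 48}, 571 (1976).
\bibitem{hartfiel} D. J. Hartfiel and R. Loewy, On matrices having equal corresponding principal minors, Linear Algebra Appl. {\bf 58}, 147 (1984).
\bibitem{devasia} S. Devasia, D. Chen, and B. Paden, Nonlinear inversion-based output tracking, IEEE Trans. Automat. Control {\bf 41}, 930 (1996).
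\end{thebibliography}

\end{document}
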